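# The Relaxed $\mathbb L^\infty$ Control Problem With Nonexpansive Jumps and Rational Semi-Algebraic Data Is Computable on an Interval but Not in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goreac, Li and Wang obtain the value $V$ of a relaxed $\mathbb L^\infty$ control problem with compound Poisson jumps from below, as the supremum of $\mathbb L^q$ values and of smooth subsolutions. We ask whether $V$ can also be reached from above. We keep their assumptions on the dynamics and the cost, including $1$-Lipschitz post-jump maps. We take semi-algebraic data with rational coefficients, uniformly distributed claims and a compact convex invariant set. In dimension one, $V$ is then computable. In dimension two, every positive left-computable number is a value. For one planar system, the exponent $q$ needed for a given accuracy has busy beaver growth, and no effectively closed notion of solution singles out $V$. Finally, for each $d$, one system of higher dimension with two affine jumps yields every Lipschitz lower semicomputable function on $[0,1]^d$ as a section of its value function, up to an affine change of scale.

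## 1 Introduction

Motivated by the insurance of cyber risks, Goreac, Li and Wang [9] study the dynamics
$$dX(t)=f(X(t),u(t))\,dt+\int_{\mathbb R}g(X(t-),u(t),y)\,\mathcal N(dt,dy)$$
in $\mathbb R^m$. The control $u$ is predictable and $U$-valued, and the Poisson measure $\mathcal N$ has compensator $\lambda\,dt\,\mathbb P_C(dy)$. Their value function and its approximations are
$$V(x)=\inf_\gamma\big\|(a,x')\mapsto aL(x')\big\|_{\mathbb L^\infty(\gamma)},\qquad V_q(x)=\inf_u\Big(\mathbb E\int_0^\infty e^{-(1+qh)t}L^q(X^{x,u}(t))\,dt\Big)^{1/q}.$$
Here $\gamma$ ranges over the closed convex hull of the laws of $(e^{-h\tau},X^{x,u}(\tau))$, where $\tau$ is an independent exponential time of mean one.

They prove that $V_q\uparrow V$ and deduce that $V$ is a supremum of smooth subsolutions. Both results give lower bounds on a worst-case cost, whereas a guarantee requires an upper bound. One would like to add an error estimate for $V-V_q$, a dual formula from above, or a comparison principle. We show that none of these is available in an effective form, even for planar data given by finitely many polynomials.

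**Mathematical Context.** The $\mathbb L^q$ approximation goes back to Barron and Ishii [2]. The closest negative results that we know come from automata theory.

- Condon and Lipton [8], building on work of Freivalds, proved that the maximal acceptance probability of a probabilistic automaton cannot be approximated; see [14]. Stochastic matrices are nonexpansive for the $\ell^1$ norm, but in general not for the Euclidean norm used in [9].
- For rational orthogonal matrices, Blondel, Jeandel, Koiran and Portier [4] proved that strict threshold problems are decidable. They also report Jeandel's result that exact threshold problems become undecidable when intermediate projections are allowed. Undecidability of an exact threshold does not prevent approximation.
- Values of weighted timed games cannot be approximated [10]. There the cost is additive and the guards are discontinuous.

Describing the values of a class of systems exactly by semicomputability follows the example of Hochman and Meyerovitch [11].

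### 1.1 Main Objectives and Structure of the Paper

**Theoretical Objectives.** We call a system *rational* if it satisfies Assumptions A and B of Section 3. The first comes from [9]. The second asks for finitely described data and a compact convex invariant set. Our contributions are as follows.

1. The value of a rational system is Lipschitz and lower semicomputable. Up to scale, its sections obey no other restriction, even with two affine jumps and no drift (Theorem 4).
2. Rational systems in dimension one, with or without drift, have computable values (Theorem 8). In dimension two, the values at rational points are exactly the positive left-computable numbers (Theorem 11).
3. For one planar rational system, $V-V_q$ eventually exceeds every computable rate, semi-algebraic supersolutions leave a positive gap, and no effectively closed notion of solution gives uniqueness (Theorem 12).

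Several devices are borrowed. Repeating a test with tiny stakes is the idea of [8]. Encoding counters by prime powers, with an opponent who may challenge them, is standard for timed games [6]. Polynomials are encoded by matrices as in [3], and the reduction to two maps follows [5]. The embedding in Section 4.3 is a snowflake embedding in the sense of Assouad [1]. Our task is to perform such computations with Euclidean nonexpansive maps and to obtain a prescribed value exactly.

**Structure of the paper.** Section 2 describes the planar model and Section 3 the general framework. Section 4 treats affine jumps, and Section 5 treats dimension one. Section 6 finds the value of the planar model and draws the consequences. Standard arguments are left to the Appendix.

### 1.2 Notations

- $|\cdot|$ is the Euclidean norm and $|\cdot|_\infty$ the maximum norm. We write $\|\phi\|_0$ for the supremum norm, $[\phi]_1$ for the Lipschitz constant in the state, and $\partial^-\phi$ for the Fréchet subdifferential.
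- A set is *computably enumerable* (c.e.) if an algorithm lists its elements.
- A real number is *left-computable* if the rationals strictly below it form a c.e. set, and *right-computable* if those strictly above it do. It is *computable* if it is both.
- A continuous function $\phi$ is *lower semicomputable* if the rational pairs $(x,t)$ with $t<\phi(x)$ form a c.e. set.
- *Tarski's theorem* [16] states that the truth of first-order sentences about the ordered field $\mathbb R$ is decidable.

## 2 A Planar Jump Model With Audited Claims

### 2.1 Heuristic Model

A ledger holds a location $s$, taken from a finite list, and a number $c\in[0,1]$. Each claim declares the content of the ledger and replaces it by a new content computed from the declaration. The squared error of the declaration is added to $D^2$, where $D$ is a distrust index. The new content does not depend on the true state, so the jump is nonexpansive whatever it does to the declared number.

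The cost is high when distrust is low. Claims can lower the distrust slightly by completing a run of a counter machine, and they may do so repeatedly. The controller decides only whether to audit. Audits make illegal runs unprofitable.

### 2.2 The Counter Machine

Fix a left-computable $\theta>0$. Choose a rational $\alpha$ such that $E:=1-\theta/\alpha\in(0,1/20)$, and set
$$e(a,b)=\frac{(a-b)^2}{a^2+b^2},\qquad e_j=\min_{k\in\mathbb Z}e(3^j,2^k),\qquad J=\{j\in\mathbb N: e_j>E\}.$$
For $a,b>0$, the quantity $e(a,b)$ is a continuous increasing function of $|\log(a/b)|$. Since $\log_23$ is irrational, the rationals $e_j$ are dense in $[0,e(\sqrt2,1)]\supset[0,1/20]$. Thus $\inf_{j\in J}e_j=E$. The set $J$ is c.e., because $j\in J$ means $\alpha(1-e_j)<\theta$.

A nondeterministic counter machine is a finite directed graph. Each edge increments a counter, decrements a positive counter, tests that a counter is zero, or does nothing. By [13], some such machine has the following property: started at a location $s_0$ with zero counters, it reaches its final location exactly with the counter values $(j,0,\dots,0)$, $j\in J$. After subdividing edges, we may assume that each zero test is the only edge entering its target.

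Attach distinct odd primes $p_1=3,p_2,\dots$ to the counters, and let $Q\ge2\max_i p_i$ be a power of two. An edge has *multiplier* $\mu=Qp_i$ if it increments counter $i$, $\mu=Q/p_i$ if it decrements it, and $\mu=Q$ otherwise. In all cases $\mu\ge2$.

Let $P_s=\{2,p_1,p_2,\dots\}$, with $p_i$ removed when $s$ is the target of a zero test on counter $i$. Call a pair $(s,n)$ *legal* if $n$ is a product, possibly empty, of primes in $P_s$. Start from $(s_0,1)$ and multiply $n$ by $\mu$ along each edge. A path is then a run of the machine if and only if all its pairs are legal.

To these *machine locations* we add a location $s_\infty$, with $P_{s_\infty}=\{2\}$. It is entered by an edge from the final location and carries a loop, both of multiplier $2$. Finally, we add a copy $s^*$ of each location $s$ defined so far.

### 2.3 The Reference Mathematical Model

Number the locations $0,\dots,n_0-1$, with $s_0=0$. The state is $(\xi,D)\in K=[0,4n_0]\times[0,2]$, and the ledger content $(s,c)$ is stored as $\xi=4s+c$. A *move* with declaration $(s,\tilde c)$, result $(s',c')$ and rate $r\in[0,1]$ is the map
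$$(\xi,D)\longmapsto\left(4s'+c',\ \min\left\{2,\sqrt{\frac{D^2+(\xi-4s-\tilde c)^2}{1+r}}\right\}\right).\tag{1}$$
It is $1$-Lipschitz and maps $K$ into $K$. We use the following families of moves, indexed by $t\in[0,1]$.

| Family | Declaration | Result | Rate $r$ |
|---|---|---|---|
| step along an edge $s\to s'$ | $(s,t)$ | $(s',t/\mu)$ | $0$ |
| audit at a machine location $s$ | $(s,t)$ | $(s^*,t)$ | $t^4/(4Q^2)$ |
| settlement | $(s_\infty,t)$ | $(s_\infty^*,t)$ | $3t^2/4$ |
| unwinding by $p\in P_s$ | $(s^*,t/p)$ | $(s^*,t)$ | $0$ |
| restart | $(s^*,1)$ | $(s_0,1)$ | $0$ |

Each family other than the audits receives its own interval $[2i,2i+1]$ of claim sizes $y=2i+t$. The law $\mathbb P_C$ is uniform on the union of these intervals.

The control set is $U=\{0,1\}$. Under $u=0$, each claim triggers its own move. Under $u=1$ the same holds, except that a step from a machine location is replaced by the audit with the same declaration. We take
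$$f=0,\qquad L(\xi,D)=\alpha\max\{\tfrac12,\ 1-D^2-(\xi-1)^2\},\qquad x_0=(1,1).$$

## 3 Relaxed Problems With Finitely Described Data

### 3.1 Generic Dynamics

Write $G(x,u,y)=x+g(x,u,y)$, and let $Y$ be the support of $\mathbb P_C$.

**Assumption A** (see [9, Assumptions 3.1, 4.1 and 4.2]).

1. $U$ is compact. The maps $f,g$ are bounded, uniformly continuous, and Lipschitz in $x$ uniformly in the other variables.
2. $L$ is bounded and Lipschitz, and $\inf L>0$.
3. $G(\cdot,u,y)$ is $1$-Lipschitz for all $u\in U$ and $y\in Y$.
4. $0<\lambda<1$, $h\ge2[f]_1+\lambda$, and $4(h-1)\ge3[f]_1+\lambda\int(1+4[g]_1+2[g]_1^2)\,d\mathbb P_C$.

**Assumption B.**

1. There is a compact convex set $K$ with non-empty interior such that $G(K\times U\times Y)\subset K$ and solutions of $\dot x=f(x,u(t))$ do not leave $K$.
2. $K$, $U$ and the graphs of $f,g,L$ are Boolean combinations of finitely many polynomial inequalities with rational coefficients. The numbers $\lambda,h$ are rational.
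3. $\mathbb P_C$ is uniform on a finite set of rationals or on a finite union of compact intervals with rational endpoints.

**Remark 1.** In our examples $f=0$, $\lambda=1/2$ and $h=4$. This satisfies A.4 because $[g]_1\le2$.

To make $g$ bounded without changing it on $K$, let $\pi_R$ be the projection onto the centered ball of radius $R$. Choose an integer $R$ such that this ball contains $K$, and replace $G$ by
$$G(2\pi_Rx-\pi_{2R}x,u,y)+x-\pi_{2R}x.$$
On the regions $|x|\le R$, $R\le|x|\le2R$ and $|x|\ge2R$, this equals $G(x)$, $G(2\pi_Rx-x)$ and $G(0)+x-\pi_{2R}x$, respectively. Each is $1$-Lipschitz, so the glued map is $1$-Lipschitz. In the variable $y$, we interpolate linearly across the gaps of $Y$ and extend constantly beyond $Y$. With these conventions, the model of Section 2 is rational.

### 3.2 Some Basic Properties

The next statement contains all that we use from [9]. For $p\in\mathbb R^m$, put
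$$\mathcal A_q[W](x,u,p)=L^q(x)+\langle f(x,u),p\rangle+\lambda\int\big(W(G(x,u,y))-W(x)\big)\mathbb P_C(dy)-(1+qh)W(x).$$

**Theorem 2** ([9, Theorem 8 and Proposition 10]). *Under Assumption A, the following hold for $q\ge2$.*

1. *$V_q\uparrow V$ pointwise as $q\to\infty$.*
2. *$V_q^q$ is the unique bounded uniformly continuous viscosity solution of $\min_u\mathcal A_q[W](x,u,\nabla W(x))=0$.*
3. *$V_q^q$ is the pointwise supremum of the non-negative $\chi\in C_b^1$ satisfying*
$$\mathcal A_q[\chi](x,u,\nabla\chi(x))\ge0\quad\text{for all }x,u.\tag{2}$$

Assertion 3 is written in [9] with $\chi=\psi^q$. In assertion 2 we use the usual equivalent definition, in which the solution itself appears under the integral [15].

Call a compact set $S\subset K$ *safe* if for every $x\in S$ some $u\in U$ satisfies $G(x,u,Y)\subset S$.

**Proposition 3.** *For a rational system, the following hold.*

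1. *$V$ is $[L]_1$-Lipschitz. The set of triples $(q,x,t)$ with $q\ge2$ an integer, $x\in K$ and $t$ rational, and $V_q(x)>t$, is c.e. In particular, $V$ is lower semicomputable on $K$.*
2. *For every $x\in\mathbb R^m$, we have $V(x)\ge L(x)$, and the set*
$$U(x)=\{u\in U:V(G(x,u,y))\le V(x)\text{ for all }y\in Y\}$$
*is non-empty. If $p\in\partial^-V(x)$, some $u\in U(x)$ satisfies $\langle p,f(x,u)\rangle\le hV(x)$.*
3. *Every set $K\cap\{V\le r\}$ is safe. If $f=0$ and $S$ is safe, then $V\le\max_SL$ on $S$.*

The proof is in the Appendix.

## 4 The Value Functions of Two Affine Jumps

### 4.1 Formulation and Main Result

**Theorem 4.** *For every $d\ge1$, there are a rational system on a space $\mathbb R^d\times\mathbb R\times\mathbb R^n$ and a point $z_0\in\mathbb Q^n$, with $[0,1]^{d+1}\times\{z_0\}\subset K$, such that the following hold.*

1. *There is no drift, $U$ is a singleton and $Y=\{1,2\}$. On $K$, the first jump permutes the coordinates, the second is affine with rational coefficients, and $L$ is piecewise quadratic.*
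2. *A function $\phi:[0,1]^d\to\mathbb R$ is Lipschitz and lower semicomputable if and only if*
$$\phi=\alpha V(\cdot,s,z_0)+\beta$$
*for some rationals $\alpha>0$, $\beta$ and $s\in[0,1]$.*

**Proof.** The "if" part of assertion 2 follows from Proposition 3. To construct the system, let $(A_i)_{i\ge1}$ be a standard enumeration of the c.e. subsets of $(\mathbb Q\cap[0,1])^{d+1}$. Set
$$\Phi(x,s)=\frac12\sup_{i\ge1}\ \sup_{(x',t)\in A_i}\Big(2^{-i-1}(t-|x-x'|_\infty)-|s-2^{-i}|\Big)^+.$$
This function is lower semicomputable, $[0,1]$-valued and $1$-Lipschitz for $|\cdot|_\infty$. Proposition 6 below, applied in dimension $d+1$, gives a system as in assertion 1 with $V(x,s,z_0)=1+\Phi(x,s)$.

Let $\phi$ be Lipschitz and lower semicomputable. After a rational affine change of scale, it is $[0,1]$-valued and $1$-Lipschitz for $|\cdot|_\infty$. Choose $i$ with $A_i=\{(x',t):t<\phi(x')\}$. At $s=2^{-i}$, the terms of index $i'\ne i$ vanish, because $|2^{-i}-2^{-i'}|\ge2^{-i'-1}$. Therefore $\Phi(\cdot,2^{-i})=2^{-i-2}\phi$. ∎

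We prove Proposition 6 in two steps.

### 4.2 Step 1. Linear Jumps Generate Any Enumerable Set

Any matrix becomes nonexpansive after multiplication by a small number, but the state then shrinks. We store the missing norm in extra coordinates and recover it by rotations.

**Proposition 5.** *Let $\Sigma\subset\mathbb Q^k$ be a non-empty c.e. subset of the closed unit ball, and let $N\ge1$ be an integer. There are finitely many rational matrices of operator norm at most one, a rational unit vector $\zeta_0$, and a block $b(\zeta)$ of $k$ coordinates with the following properties. The closure $\mathcal O$ of the orbit of $\zeta_0$ satisfies $\Sigma\subset b(\mathcal O)$, and*
$$|\langle b(\zeta),z\rangle|\le\sigma(z):=\max\Big\{\sup_{v\in\Sigma}|\langle v,z\rangle|,\ \frac{|z|}N\Big\}\qquad(\zeta\in\mathcal O,\ z\in\mathbb R^k).$$

**Proof.** *The matrices.* Every c.e. set of integer vectors is a projection of the set of integer zeros of an integer polynomial [12]. Hence there is such a polynomial $P$ in the variables $n=(a,a',a'')\in\mathbb Z^k\times\mathbb Z^4\times\mathbb Z^l$ for which
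$$\exists a'':P(a,a',a'')=0\iff(a,a')\ne0\ \text{ and }\ a/|(a,a')|\in\Sigma.$$
Let $\mathbf m(n)$ list the monomials in $n$ of degree at most $1+\deg P$. Note that $\mathbf m(0)$ is a unit vector.

For each translation of one coordinate of $n$ by $\pm1$, there is an integer matrix $M$ that sends $\mathbf m(n)$ to the value of $\mathbf m$ at the translated point. There is also an integer matrix $C$ with
$$C\mathbf m(n)=(a,\ a',\ NP(n)a).$$
Let $B$ consist of the first $k$ rows of $C$. Then $|Bw|\le|Cw|$ for all $w$, and
$$|\langle B\mathbf m(n),z\rangle|\le\sigma(z)\,|C\mathbf m(n)|.\tag{3}$$
Indeed, if $P(n)=0$ then $a/|C\mathbf m(n)|\in\Sigma$, and otherwise $|C\mathbf m(n)|\ge N|a|$.

Choose a rational $\varepsilon>0$ such that $\varepsilon C$ and all the $\varepsilon M$ have norm at most one. A non-negative rational quadratic form is a sum of squares of rational linear forms, by diagonalization over $\mathbb Q$ and the four-square theorem. So there are rational matrices $\hat M,\hat C$, padded to a common size, with
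$$\varepsilon^2|Mw|^2+|\hat Mw|^2=\varepsilon^2|Cw|^2+|\hat Cw|^2=|w|^2.$$

The state is $\zeta=(w,\rho,\omega,b,o)$, where $\rho\in\mathbb R$ and $b,o\in\mathbb R^k$. We start from $\zeta_0=(0,1,0,0,0)$ and use the maps
$$\begin{aligned}\text{load:}&\quad\zeta\mapsto(\rho\,\mathbf m(0),\ 0,\ 0,\ b,\ o),\\ \text{count:}&\quad\zeta\mapsto(\varepsilon Mw,\ \rho,\ \hat Mw,\ b,\ o),\\ \text{deposit:}&\quad\zeta\mapsto(0,\ \rho,\ \hat Cw,\ b,\ \varepsilon Bw).\end{aligned}$$
We add the rotation by the angle $\arccos(3/5)$ in each plane $(\rho,\omega_i)$. We also add the simultaneous rotation by this angle in all the planes $(b_i,o_i)$. All these maps are rational and have norm at most one.

*The upper bound.* Along the orbit, $w$ is always a multiple of some $\mathbf m(n)$. By (3), no map increases
$$\langle b,z\rangle^2+\langle o,z\rangle^2+\sigma(z)^2\big(|w|^2+\rho^2+|\omega|^2\big).$$
The initial value of this quantity is $\sigma(z)^2$, which gives the bound.

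*Reaching $\Sigma$.* The angle is an irrational multiple of $\pi$, so $\mathcal O$ is invariant under the same rotations with arbitrary angles. In particular, we may at any time replace $(\rho,\omega)$ by $(|(\rho,\omega)|,0)$.

Let $v\in\Sigma$. By the four-square theorem, $v=a/|(a,a')|$ for some integer vectors $a,a'$. Complete them to a zero $n$ of $P$. Then $B\mathbf m(n)=|C\mathbf m(n)|\,v$.

Suppose that $(0,\rho,0,\beta v,0)\in\mathcal O$, with $\rho,\beta\ge0$ and $\rho^2+\beta^2=1$. Load, count from $0$ to $n$ in $T$ steps, and deposit. After each operation, move $\omega$ into $\rho$. With $\tau=\varepsilon^{T+1}|C\mathbf m(n)|\in(0,1]$, we obtain
$$\big(0,\ \rho\sqrt{1-\tau^2},\ 0,\ \beta v,\ \rho\tau v\big).$$
A rotation of $(b,o)$ restores the initial form, with $\rho$ multiplied by $\sqrt{1-\tau^2}$. Iterating from $\zeta_0$ gives $(0,0,0,v,0)\in\mathcal O$. ∎

### 4.3 Step 2. From Convex to Lipschitz Functions

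Step 1 produces suprema of linear functions. To remove convexity, we lift the cube to a set on which Lipschitz functions have quadratically small increments.

**Proposition 6.** *Let $\phi:[0,1]^d\to[0,1]$ be lower semicomputable and $1$-Lipschitz for $|\cdot|_\infty$. There are a rational system as in Theorem 4, assertion 1, and a rational point $z_0$ such that $V(\cdot,z_0)=1+\phi$ on $[0,1]^d$.*

**Proof.** *The lift.* For each digit $\delta\in\{0,1\}^d$, consider the nonexpansive affine self-map of $([0,1]^d)^5$ given by
$$(\xi,z_1,z_2,z_3,z_4)\mapsto\Big(\frac{\xi+\delta}2,\ \frac{z_4+2\delta}3,\ z_1,\ z_2,\ z_3\Big).$$
Let $Z$ be the orbit of $0$, and write $z=(z_1,\dots,z_4)$. List the digits applied as $\delta_0,\delta_1,\dots$, most recent first and padded with zeros. Then
$$\xi=\sum_{k\ge0}2^{-k-1}\delta_k,\qquad z_i=2\sum_{l\ge0}3^{-l-1}\delta_{4l+i-1}.$$
If two lists first differ at index $4l+i-1$, then $|\xi-\xi'|_\infty\le16^{-l}$ and $|z-z'|\ge3^{-l-1}$. Hence
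$$|\phi(\xi)-\phi(\xi')|\le9|z-z'|^2\quad\text{on }Z.\tag{4}$$

*The cost.* Put $c=36d+2$ and
$$\Sigma=\Big\{R^{-1}\big(18z',\ t-9|z'|^2+c\big):(\xi',z')\in Z,\ t\in\mathbb Q,\ -1\le t<\phi(\xi')\Big\}.$$
The integer $R$ is chosen so that this c.e. set lies in the unit ball. For $v\in\Sigma$ and $(\xi,z)\in Z$,
$$R\langle v,(z,1)\rangle=t-9|z-z'|^2+9|z|^2+c\ge1.$$
By (4), the supremum of this expression over $v$ is $\phi(\xi)+9|z|^2+c$.

Apply Proposition 5 with $N\ge R\sqrt{4d+1}$, so that the second term in $\sigma(z,1)$ does not exceed the first. We get
$$\max_{\zeta\in\mathcal O}R\langle b(\zeta),(z,1)\rangle=\phi(\xi)+9|z|^2+c.$$
For $\eta=(\zeta,\xi,z)$, define
$$\ell(x,\eta)=R\langle b(\zeta),(z,1)\rangle-9|z|^2-c-|x-\xi|_\infty.$$
The points $\xi$ are dense in the cube and $\phi$ is $1$-Lipschitz. Therefore
$$\sup_{\eta\in\mathcal O\times Z}\ell(x,\eta)=\sup_\xi\big(\phi(\xi)-|x-\xi|_\infty\big)=\phi(x).\tag{5}$$

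*Two claim sizes.* Let $F_1,\dots,F_p$ be the maps of Proposition 5 and the digit maps, each acting on its own part of $\eta$. They preserve the product $K_0$ of the unit ball and the cube. The orbit of $\eta_0=(\zeta_0,0)$ is dense in $\mathcal O\times Z$.

On $K=[0,1]^d\times K_0^p$, let claim $1$ permute the $p$ blocks cyclically, and let claim $2$ act by
$$(x,\eta_1,\dots,\eta_p)\mapsto(x,F_1\eta_1,\dots,F_p\eta_p).$$
Set $L=1+\ell(x,\eta_1)^+$ on $K$, and extend it by composing with the projection onto $K$. Remark 1 completes the definition of a rational system.

Start from $z_0=(\eta_0,\dots,\eta_0)$. Every block remains in the orbit of $\eta_0$. Conversely, cyclic permutations let a chosen block undergo any sequence of the $F_i$ and end in first position. By (5), the supremum of $L$ on the orbit of $(x,z_0)$ is $1+\phi(x)$.

The closure of this orbit is safe, so $V(x,z_0)\le1+\phi(x)$ by Proposition 3. The same proposition shows that $V\ge L$ and, since $U$ is a singleton, that jumps do not increase $V$. This gives the reverse inequality. ∎

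**Remark 7.** Let $\theta\in(0,1]$ be left-computable. Apply Proposition 5 with $k=1$, $\Sigma=\mathbb Q\cap(0,\theta)$ and $N\ge1/\theta$, and then reduce to two maps as above. We find that $\theta$ is the supremum of one coordinate over the orbit of a rational vector under two rational matrices of Euclidean norm at most one. So the decidability result of [4] does not extend from orthogonal to nonexpansive matrices, even in approximate form.

## 5 The Scalar Case

**Theorem 8.** *For a rational system with $m=1$, the number $V(x_0)$ is computable for every rational $x_0\in K$.*

Throughout this section $K=[k_-,k_+]$. Upper bounds are certified by sets that grow fast enough to absorb the drift.

**Definition 9.** A *barrier* is a non-decreasing family $(J_r)_{r\ge r_1}$ of non-empty compact subsets of $K$ with the following properties.

1. Its graph is semi-algebraic, with real coefficients allowed.
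2. $L\le r$ on $J_r$.
3. For all $r\ge r_1$, $x\in J_r$ and $\nu=\pm1$, there is $u\in U$ such that $G(x,u,Y)\subset J_r$ and
$$0<s<\frac{\nu f(x,u)}{hr}\ \Longrightarrow\ x+\nu s\tau\in J_{r+\tau}\ \text{ for all small }\tau>0.$$

**Proposition 10.** *For $x_0\in K$, the value $V(x_0)$ is the infimum of $r_1$ over the barriers with $x_0\in J_{r_1}$.*

**Proof of Theorem 8.** Fix a rational $\beta$, and bound the number and degrees of the polynomials describing the graph. The existence of such a barrier with $x_0\in J_{r_1}$ and $r_1<\beta$ is a first-order sentence. Running through all bounds, Tarski's theorem and Proposition 10 show that $V(x_0)$ is right-computable. It is left-computable by Proposition 3. ∎

**Proof of Proposition 10.**

*Step 1. Barriers give upper bounds.* Let $\chi\in C_b^1$ satisfy (2), and set $M(r)=\max_{J_r}\chi$. This function is bounded and non-decreasing. At a point $r$ where it is differentiable, choose a maximizer $x$, a sign $\nu$ with $\nu\chi'(x)\ge0$, and the control $u$ of Definition 9. Then $\chi'(x)f(x,u)\le hrM'(r)$, and the jump term in (2) is non-positive. Hence
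$$(1+qh)M(r)\le hrM'(r)+r^q.$$
Since $dM\ge M'\,dr$ as measures,
$$d\big(r^{-q-1/h}M\big)\ge-h^{-1}r^{-1-1/h}\,dr.$$
Integrating from $r_1$ to infinity gives $M(r_1)\le r_1^q$. By Theorem 2, $V\le r_1$ on $J_{r_1}$.

*Step 2. Enlarged sublevel sets.* Put $r_0=V(x_0)$, $T=\|L\|_0+1$ and $\Lambda=[L]_1+1$. For $\varepsilon>0$ and $r\in[r_0,T]$, define
$$V^\varepsilon(x)=\min_{|z-x|\le\varepsilon}V(z),\qquad I_r=K\cap\{V^\varepsilon\le r\}.$$
Then $L\le r+\Lambda\varepsilon$ on $I_r$. Let $x\in I_r$ and let $z$ attain $V^\varepsilon(x)$. Because $G$ is nonexpansive, every $u\in U(z)$ satisfies $G(x,u,Y)\subset I_r$. So $I_r$ is safe.

Take a finite grid in $K$ of mesh at most $\varepsilon$ that contains $k_\pm$. Each component of $I_r$ has length at least $2\varepsilon$ or contains one of $k_\pm$, so it meets the grid. The set of grid pairs $\gamma\le\gamma'$ with $[\gamma,\gamma']\subset I_r$ grows with $r$, and therefore changes only finitely often. Between these changes, $I_r$ has a fixed number $j$ of components, each growing with $r$.

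On such a range of levels, let $x_i(r)$, $1\le i\le2j$, be the endpoints, and let $\nu_i=\pm1$ be their outward directions. The functions $a_i=\nu_ix_i$ are non-decreasing. Call an endpoint *blocked* if $(x_i,\nu_i)$ is $(k_+,1)$ or $(k_-,-1)$, and *free* otherwise.

If $b\in\mathbb R^{2j}$ describes in this way a safe union $I(b)$ of $j$ disjoint intervals, set
$$F_i(b)=\min\{\nu_if(\nu_ib_i,u):u\in U,\ G(\nu_ib_i,u,Y)\subset I(b)\}.$$
These functions are semi-algebraic. At a blocked endpoint, $F_i\le0$ because $K$ is invariant.

Suppose that $a$ is differentiable at $r$ and that $x_i(r)$ is free. Then $V^\varepsilon(x_i(r'))=r'$ for $r'$ near $r$. Since $V^\varepsilon$ is $\Lambda$-Lipschitz, $a_i'(r)\ge1/\Lambda$, and $V^\varepsilon$ has derivative $p=1/x_i'(r)$ at $x_i(r)$.

Let $z$ attain $V^\varepsilon(x_i(r))$. Then $V(z+\cdot)\ge V^\varepsilon(x_i(r)+\cdot)$, with equality at $0$, so $p\in\partial^-V(z)$. Proposition 3 gives $u\in U(z)$ with $\nu_if(z,u)\le hra_i'(r)$. Consequently,
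$$F_i(a(r))\le hra_i'(r)+[f]_1\varepsilon<\kappa hra_i'(r),\qquad\kappa:=1+\frac{(1+[f]_1)\Lambda\varepsilon}{hr_0}.\tag{6}$$

*Step 3. Semi-algebraic arcs.* Fix $j$, a set of blocked indices, and rationals $c_i$ for the free indices. Consider the set of all $b$ such that $I(b)$ is safe, has these blocked endpoints, and satisfies $F_i(b)\le c_i$ at the free ones. There are countably many such sets, and each is semi-algebraic.

By $C^1$ cell decomposition [17, Chapter 7], each of them is a finite union of cells. A cell is the image of an open subset of some $\mathbb R^k$, $k\ge0$, under a semi-algebraic $C^1$ map whose inverse is a coordinate projection.

A subset of $\mathbb R$ has at most countably many points that are isolated from the right. So almost every $r$ has two properties. First, $a$ is differentiable at $r$. Second, each of our cells that contains $a(r)$ also contains $a(r')$ for some $r'>r$ arbitrarily close to $r$.

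Fix such an $r$. By (6), we can choose the $c_i$ with $F_i(a(r))\le c_i<\kappa hra_i'(r)$. Take a cell of the corresponding set that contains $a(r)$, and take $r'$ as above. Lifting the segment between the projections of $a(r)$ and $a(r')$ gives a semi-algebraic $C^1$ arc $b$ in the cell, defined on $[r,r']$ and joining $a(r)$ to $a(r')$.

As $r'\downarrow r$, the derivative $b'$ converges uniformly to a constant. This constant is $a'(r)$, since the mean of $b'$ is a difference quotient of $a$. For $r'$ close enough to $r$, the free coordinates therefore satisfy
$$b_i'(\tau)>0,\qquad F_i(b(\tau))\le\kappa h\tau\,b_i'(\tau)\qquad(r\le\tau\le r').\tag{7}$$
The blocked coordinates are constant. In particular, $I_r\subset I(b(\tau))\subset I_{r'}$.

*Step 4. Gluing.* By Vitali's covering theorem, we can choose finitely many disjoint intervals $[r,r']\subset(r_0,T)$ of this kind, each of length at most $\varepsilon$, that leave uncovered a set of measure at most $\varepsilon$. Let $\mathcal C$ be the union of the corresponding intervals $[r,r')$. Put $\delta=(1+\Lambda)\varepsilon$ and
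$$\varrho(\tau)=T+\delta-\kappa^{-1}\operatorname{Leb}(\mathcal C\cap[\tau,T])\ \ge\ \tau+\delta.$$
The map $\varrho$ is an increasing piecewise affine bijection from $\mathcal C$ onto an interval $[r_1,T+\delta)$. Define $J_{\varrho(\tau)}=I(b(\tau))$, and $J_r=K$ for $r\ge T+\delta$.

This family is semi-algebraic and non-decreasing, its members are safe, and $x_0\in J_{r_1}$. On $J_{\varrho(\tau)}$ we have $L\le r'+\Lambda\varepsilon\le\varrho(\tau)$. By (7), each free endpoint moves outward with right derivative
$$\kappa b_i'(\tau)\ge\frac{F_i(b(\tau))}{h\varrho(\tau)}.$$
So the family is a barrier. Finally,
$$r_1\le T+\delta-\frac{T-r_0-\varepsilon}{\kappa},$$
and the right-hand side tends to $r_0$ as $\varepsilon\to0$. ∎

## 6 Returning to the Planar Model

### 6.1 The Value

**Theorem 11.** *For every left-computable $\theta>0$, the system of Section 2 satisfies $V(x_0)=\theta$. Hence the values of planar rational systems at rational points of $K$ are exactly the positive left-computable numbers.*

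**Proof.** The second assertion follows from the first and Proposition 3. We will use two inequalities:
$$3A^2+B^2\ge\tfrac34(A+B)^2,\qquad(t-a)^2+(t-b)^2\ge e(a,b)\,t^2.\tag{8}$$
The first is the Cauchy–Schwarz inequality. In the second, the right-hand side is the squared distance from $(t,t)$ to the line $\mathbb R(a,b)$. Equality holds there when $t=(a^2+b^2)/(a+b)$.

*Step 1. A safe set.* Let $s$ be an unstarred location. Let $R_s$ consist of $0$ and of the numbers $1/n$ for which $(s,n)$ ends a path from $(s_0,1)$ whose earlier pairs at machine locations are all legal. This is a compact subset of $[0,1]$, since all multipliers are at least $2$. Let $W_s$ be the set of reciprocals of products of primes in $P_s$, including $1$. Define
$$\Psi_s(c)=E+3\operatorname{dist}(c,R_s)^2,\qquad\Psi_{s^*}(c)=E-\tfrac34\operatorname{dist}(c,W_s)^2.$$
We claim that
$$S=\{(4s+c,D):s\text{ any location},\ c\in[0,1],\ D\in[0,2],\ D^2\ge\Psi_s(c)\}$$
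is safe.

All the functions $\Psi$ are at most $4$, so any move that ends with $D=2$ ends in $S$. This covers every move declaring a wrong location, since its error is at least $3$. We may therefore assume that the declared location is correct and ignore the truncation in (1).

First let the state be $(4s+c,D)\in S$ with $s$ unstarred. Choose $a\in R_s$ nearest to $c$. Use $u=1$ if $s$ is a machine location and $a=1/n$ with $(s,n)$ illegal. Otherwise use $u=0$. For a declaration $(s,t)$, (8) gives
$$D^2+(c-t)^2\ge E+\tfrac34(t-a)^2.\tag{9}$$

If the move is a step, our choice of $u$ ensures that $a/\mu\in R_{s'}$. Since $\mu\ge2$, the right-hand side of (9) is at least $\Psi_{s'}(t/\mu)$.

If the move is an audit or a settlement, it suffices to prove
$$\tfrac34\big((t-a)^2+(t-b)^2\big)\ge rE\quad\text{for all }b\in W_s.\tag{10}$$
Indeed, (9) and (10) give
$$D^2+(c-t)^2\ge(1+r)E-\tfrac34\operatorname{dist}(t,W_s)^2\ge(1+r)\Psi_{s^*}(t).$$

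- In a settlement, $b$ is a power of two, and either $a=0$ or $a=2^{-i}3^{-j}$ with $j\in J$. So $e(a,b)\ge E$, and (10) follows from (8).
- In an audit, $a=1/n$ and $b=1/n'$, where $n'$ is an integer, $n\ne n'$, and $n$ has denominator at most $Q$. Thus $|a-b|\ge ab/Q$. If $\min(a,b)\le t/2$, the sum of squares in (10) is at least $t^2/4$. Otherwise it is at least $(a-b)^2/2\ge t^4/(32Q^2)$. Both bounds suffice, since $rE\le t^4/(80Q^2)$.

Now let the location be $s^*$, where the control has no effect. Put $d=\operatorname{dist}(c,W_s)$, and let $\delta$ be the absolute error of the declaration.

- In an unwinding, put $d'=\operatorname{dist}(t,W_s)$. Since $W_s/p\subset W_s$, we have $d\le\delta+d'/2$. By (8), $\frac34d^2\le\delta^2+\frac34d'^2$. Hence $D^2+\delta^2\ge\Psi_{s^*}(t)$.
- In a restart, $\delta\ge d$ because $1\in W_s$. Hence $D^2+\delta^2\ge E=\Psi_{s_0}(1)$.

So $S$ is safe, and it contains $x_0$. On $S$, we have $D^2\ge E$ at the location $s_0$ and $|\xi-1|\ge3$ elsewhere. Proposition 3 gives $V(x_0)\le\alpha(1-E)=\theta$.

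*Step 2. The reverse inequality.* The set $S'=K\cap\{V\le V(x_0)\}$ is safe. Let $D_*$ be the least $D$ with $(1,D)\in S'$. If $D_*^2\le E$, then $V(x_0)\ge L(1,D_*)\ge\theta$, as required.

Suppose that $D_*^2>E$, and choose $j\in J$ with $e_j<D_*^2$. Start at $(1,D_*)$, and always use a control that keeps the state in $S'$. We exhibit claims that lead to a state $(1,D')$ with $D'<D_*$, which is a contradiction.

Follow a run with output $j$, and then the edge to $s_\infty$, using exact declarations. If an audit occurs, it occurs at a legal pair $(s,n)$ and strictly decreases $D$. Exact unwindings along the factorization of $n$, followed by a restart, then give the contradiction.

Otherwise we reach the content $(s_\infty,a)$, with $a=2^{-i}3^{-j}$ and $D=D_*$. Choose a power of two $b$ with $e(a,b)=e_j$. For integers $N\gg M\ge1$, put
$$t_0=\frac{a^2+b^2}{a+b},\qquad t=2^{-N}t_0,\qquad\gamma_M=\Big(\sum_{l=0}^{M-1}4^{-l}\Big)^{-1}.$$
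Below, an error means the declared number minus the true one.

Take the loop $N$ times and then settle. Number these moves backward, with $l=0$ for the settlement. Make the error $\gamma_M2^{-l-N}(t_0-a)$ at move $l<M$, and no error at the earlier moves. The settlement then declares $t$.

Next unwind $M$ times by $2$, with successive errors $\gamma_M2^{-l-N}(b-t_0)$, $0\le l<M$. The ledger now holds $2^{M-N}b$, a power of two. Exact unwindings and a restart bring it back to $(s_0,1)$. For large $N$, the inexact declarations all lie in $(0,1/2]$, so all these moves exist.

By the equality case of (8), the squared errors add up to $\gamma_Me_jt^2$. Therefore
$$D'^2\le\frac{D_*^2}{1+\frac34t^2}+\gamma_Me_jt^2=D_*^2-t^2\left(\frac{3D_*^2}{4+3t^2}-\gamma_Me_j\right).$$
Since $\gamma_M\to3/4$, the bracket is positive when first $M$ and then $N$ are large. Thus $D'<D_*$. ∎

### 6.2 Consequences for Rates, Duality and Uniqueness

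Let $\mathrm{BB}(n)$ be the largest integer printed by a halting program of at most $n$ bits on a fixed optimal universal machine. Given a rational system and a rational $x_0\in K$, let $q(n)$ be the least integer $q\ge2$ with $V(x_0)-V_q(x_0)\le2^{-n}$.

Chaitin's number $\Omega\in(0,1)$ is left-computable, and every program printing its first $n$ binary digits has at least $n-O(\log n)$ bits [7]. In particular, $\Omega$ is not right-computable.

Let $\mathcal K$ be the compact set of $[L]_1$-Lipschitz functions $K\to[0,\|L\|_0]$. A *box* is a subset of $\mathcal K$ defined by finitely many conditions $a_i<w(x_i)<b_i$ with rational data. A set $\mathcal S\subset\mathcal K$ is *effectively closed* if its complement is the union of a c.e. family of boxes. For a notion of solution, this means that every non-solution can be exposed by finitely many approximate values.

**Theorem 12.** *Every rational system satisfies $q(n)\le\mathrm{BB}(n+C)$ for some constant $C$ depending on the system and on $x_0$. For the planar system with $\theta=\Omega$, the following hold.*

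1. *There is $C$ such that $q(n)\ge\mathrm{BB}(\lfloor n-C\log n\rfloor)$ for all large $n$. For every computable sequence $\delta_q\downarrow0$, we have $V(x_0)-V_q(x_0)>\delta_q$ for all large $q$.*
2. *Consider the continuous semi-algebraic functions $w$ on $K$, with real coefficients allowed, that satisfy*
$$w\ge\max\Big\{L,\ \min_{u\in U}\max_{y\in Y}w(G(\cdot,u,y))\Big\}.$$
*The infimum of their values at $x_0$ is strictly larger than $V(x_0)$, although $V$ satisfies the same inequality.*
3. *Every effectively closed set $\mathcal S$ containing $V|_K$ contains a function $w$ with $w(x_0)>V(x_0)$.*

**Proof.** For the general bound, take the integer $k$ with $k2^{-n}<V(x_0)\le(k+1)2^{-n}$. Write it with exactly $n+c$ digits, for a fixed $c$, so that the string also determines $n$. By Proposition 3, a program can use this string to find $q$ with $V_q(x_0)>k2^{-n}$. Hence $q(n)\le\mathrm{BB}(n+C)$.

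*Assertion 1.* Since $f=0$, Theorem 2 identifies $V_q^q$ with the fixed point of the contraction
$$W\mapsto\frac{L^q+\lambda\min_u\int W(G(\cdot,u,y))\,\mathbb P_C(dy)}{1+qh+\lambda}.$$
Iteration computes $V_q(x_0)$ to any accuracy, uniformly in $q$.

Suppose that $q(n)\le\mathrm{BB}(k)$. A program for $\mathrm{BB}(k)$ and the number $n$ then determine $\Omega$ within $2^{1-n}$. A bounded number of further bits gives its first $n$ digits. Thus $k\ge n-O(\log n)$, which proves the first claim.

Now choose a computable $\tilde q(n)$ with $\delta_{\tilde q(n)}<2^{-n-1}$. It is printed by a program of $O(\log n)$ bits, so $\tilde q(n)\le q(n)$ for large $n$. The error $V(x_0)-V_q(x_0)$ tends to zero, and it never vanishes because $V_q(x_0)$ is computable. When it lies in $(2^{-n-1},2^{-n}]$ with $n$ large, we have $q\ge q(n)\ge\tilde q(n)$. Hence it exceeds $\delta_q$.

*Assertion 2.* For each such $w$, the set $\{w\le w(x_0)\}$ is safe, so $w(x_0)\ge V(x_0)$. The infimum is right-computable by Tarski's theorem, as in the proof of Theorem 8. It therefore differs from $\Omega$. The function $V$ satisfies the inequality by Proposition 3.

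*Assertion 3.* Let $\beta$ be rational. By compactness, $\max_{w\in\mathcal S}w(x_0)<\beta$ if and only if finitely many of the listed boxes cover $\{w\in\mathcal K:w(x_0)\ge\beta\}$. Such a covering statement involves only finitely many points. Lipschitz data on these points extend to $K$ with the same constant and bounds, so the statement is first-order and hence decidable. The maximum is therefore right-computable. It is at least $\Omega$, and so it exceeds $\Omega$. ∎

**Remark 13.** Theorem 15 of [9] asserts uniqueness for a Hamilton–Jacobi equation. We do not use it, and it needs amendment for two elementary reasons.

First, it also assumes that $g$ vanishes outside a compact set. Together with A.3 this forces $g=0$, since every point then lies on a segment between two fixed points of $G$.

Second, with test functions normalized to touch the solution, every constant $c\ge\|L\|_0$ is a solution in the sense of [9, Definition 14]. The subsolution test involves an empty set of controls, and the supersolution test reduces to $-hc\le0$.

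Assertion 3 above shows that, for systems satisfying Assumption A, no other effectively closed definition restores uniqueness.

### 6.3 Limits of the Results

Our theorems concern the generic dynamics of [9]. They make no claim about the particular SIR insurance model studied there. The planar model uses two controls and a continuum of claim sizes. We have not estimated the dimension in Theorem 4, and we do not know the least dimension in which finitely many affine jumps give a non-computable value. Theorem 8 gives no bound on running time.

## 7 Appendix

### 7.1 Proof of Proposition 3

*Assertion 1.* Under the same control, two trajectories satisfy $|X(t)-X'(t)|\le e^{[f]_1t}|x-x'|$, because jumps are nonexpansive. Since $h\ge[f]_1$, Minkowski's inequality shows that every $V_q$ is $[L]_1$-Lipschitz. The same then holds for $V$, and the convergence is locally uniform.

Consider the rational polynomials $\chi$ that satisfy (2) strictly on $K\times U$. They form a c.e. family, uniformly in $q$. Indeed, the left-hand side is a computable continuous function on a compact semi-algebraic set, so its positivity can be confirmed on a sufficiently fine net.

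Each such polynomial satisfies $\chi\le V_q^q$ on $K$, by Dynkin's formula and the invariance of $K$. Conversely, take a function from Theorem 2, assertion 3, subtract a small constant, and approximate it in $C^1(K)$ by a rational polynomial. This gives a member of the family. Thus $V_q^q$ is the supremum of the family on $K$, which proves the assertion.

*Assertion 2.* Let $p\in\partial^-V(x)$. Choose $\varphi\in C^1$ such that $\nabla\varphi(x)=p$ and $V-\varphi$ has a strict local minimum at $x$. Then $V_q-\varphi$ has local minima $x_q\to x$. The supersolution inequality for $V_q^q$, divided by $qV_q^q(x_q)$, gives controls $u_q$ with
$$\frac{\langle f(x_q,u_q),\nabla\varphi(x_q)\rangle}{V_q(x_q)}+\frac1q\Big(\frac{L(x_q)}{V_q(x_q)}\Big)^q+\frac\lambda q\int\Big(\frac{V_q(G(x_q,u_q,y))}{V_q(x_q)}\Big)^q\mathbb P_C(dy)\le h+\frac{1+\lambda}q.$$
Pass to a subsequence with $u_q\to u$. The first term is bounded.

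If $L(x)>V(x)$, the second term diverges. If $V(G(x,u,y))>V(x)$ for some $y\in Y$, this holds with a margin on a set of positive probability, and the third term diverges. Hence $V(x)\ge L(x)$ and $u\in U(x)$. Dropping these two non-negative terms gives $\langle p,f(x,u)\rangle\le hV(x)$.

The points with $\partial^-V(x)\ne\emptyset$ are dense. By continuity and the compactness of $U$, the properties $V(x)\ge L(x)$ and $U(x)\ne\emptyset$ extend to all $x$.

*Assertion 3.* Sublevel sets are safe by assertion 2. Now let $f=0$, let $S$ be safe, and let $\chi\in C_b^1$ satisfy (2). At a maximum point $x$ of $\chi$ on $S$, choose $u$ with $G(x,u,Y)\subset S$. The jump term is non-positive, so $(1+qh)\chi(x)\le L^q(x)$. Theorem 2 then gives $V\le\max_SL$ on $S$. ∎
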